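# Optimal Transport Couplings Can Need Exponentially Larger Flow Matching Networks, Assuming Exponentially Hard One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-training a flow matching model on optimal transport (OT) pairs removes all velocity conflict, but it asks the network to represent a new field. Assuming one-way functions that are exponentially hard for circuits, we show that this field can be exponentially harder to represent than the pretrained one. For the Gaussian source, we construct quantized targets in $\mathbb R^d$ on which polynomial-size ReLU networks realize both the independent-coupling velocity and an exactly straight flow. On the same targets, every coupling with cost within a factor $1+c$ of optimal leaves every network of size $2^{cd}$ with squared realization error at least $cd$, for a small constant $c>0$. We then determine the worst-case price of coarse-graining. For every quantized target, and with no hardness assumption, efficient matching within freshly drawn banks of $B$ samples raises the required network size at most polynomially in $B$. Under the assumption, a power of $B$ is necessary for minibatch OT on some targets, for every large $B\le 2^d$.

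## 1 Introduction

Flow matching (FM) [1, 2] regresses a velocity field on straight segments between noise and data. The pairing of the endpoints determines the field. Independent pairs give conflicting regression targets and curved trajectories, while OT pairs give no conflict and straight trajectories. This has motivated increasingly accurate approximations of OT, from minibatches [3, 4] to blockwise and semi-discrete solvers.

The gains do not always follow. Hui et al. [5] found OT fields harder to learn. Lim, Gupta, Mahoney and Erichson [6] introduced the ReCouple family to vary the accuracy of the coupling, and concluded from experiments that it should be matched to what the network can realize. Their theoretical evidence is spatial: the semi-discrete OT velocity has Lipschitz constant at least $\max\{1/t,1/(1-t)\}$. This bound is dimension-free and is large only near the endpoints. It leaves open the question on which OT post-training rests:

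> If a network can realize the pretrained flow, can a moderately larger network realize the OT flow?

We give a negative answer under a cryptographic assumption. Throughout, the source is Gaussian and the cost is quadratic. Related work is discussed in App. A.

Our contributions are the following.

- **An exponential separation.** Assuming exponentially hard one-way functions, there are targets whose pretrained velocity has polynomial-size networks, while every coupling within a small constant factor of optimal needs exponential size at a small constant relative error (Theorem 1). The bound concerns representation, so it holds for every optimizer, regularizer and amount of data.
- **The obstruction is optimality.** The same targets admit an exactly straight flow of polynomial size, obtained by sorting. The OT velocity remains hard at times when its Lipschitz constant is bounded independently of the dimension.
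- **The price of coarse-graining.** For all quantized targets, efficient matching in fresh banks of size $B$ has polynomial overhead. Under the assumption, this is tight up to the exponent (Theorem 2).

Under the assumption, Theorem 1 also answers a question of Balakrishnan [7], who asked whether a valid transport map can be provably easier to compute than the optimal one.

## 2 Flow Matching and Neural Realizability

### 2.1 Conditional flow matching

Let $\nu=\mathcal N(0,I_d)$, with density $\varphi$. For $(Z,Y)\sim\gamma\in\Pi(\nu,\mu)$, put
$$X_t=(1-t)Z+tY,\qquad v_t^*(x)=\mathbb E[Y-Z\mid X_t=x].$$
Write $\mathcal C(\gamma)=\mathbb E\|Y-Z\|^2$ and $\mathcal C^\star=W_2^2(\nu,\mu)$. The loss of a field $v$ at time $t$ is
$$\mathcal L_t(v;\gamma)=\mathbb E\|v_t(X_t)-(Y-Z)\|^2.$$
As in [6], we split it into realization error and ambiguity:
$$\int_0^1\mathcal L_t\,dt=\mathcal E(v;\gamma)+\mathcal A(\gamma),\qquad \mathcal E(v;\gamma)=\int_0^1\mathbb E\|v_t(X_t)-v_t^*(X_t)\|^2dt .$$
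The kinetic energy of $v^*$ equals $\mathcal C(\gamma)-\mathcal A(\gamma)$. It is at least $\mathcal C^\star$ by the Benamou–Brenier formula [8, Ch. 8]. This gives the known bound
$$\mathcal A(\gamma)\le \mathcal C(\gamma)-\mathcal C^\star. \tag{1}$$

### 2.2 Networks and targets

A *network* is a feed-forward ReLU network of arbitrary depth, with skip connections, affine outputs, and weights and biases in $[-2,2]$. Its *size* counts edges and units, including inputs. A weight of magnitude $2^b$ can be simulated at size $O(b)$. Define
$$\operatorname{size}(\gamma,\varepsilon)=\text{the least size of a network } v \text{ with } \mathcal E(v;\gamma)\le\varepsilon .$$

A target is *$\eta$-quantized* if $1/\eta$ is an integer and its support lies in $\eta\mathbb Z^d\cap[-1/\eta,1/\eta]^d$. Digital images are an example.

Networks can simulate Boolean circuits, so our lower bounds use a hardness assumption.

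**Assumption 1 (Exponentially hard one-way functions).** There are $\kappa\in(0,1)$ and functions $f_n:\{0,1\}^n\to\{0,1\}^n$ with polynomial-size circuits such that, for all large $n$ and uniform $X$, no circuit of size $2^{\kappa n}$ finds a preimage of $f_n(X)$ with probability greater than $2^{-\kappa n}$.

### 2.3 Sorted and coarse-grained couplings

**Sorting.** The Knothe–Rosenblatt coupling $\gamma_{\rm KR}$ applies rank matching one coordinate at a time. Given $Y_{<i}$, the coordinate $Y_i$ is the nondecreasing function of $Z_i$ that has the correct conditional law.

**Banks.** A *rule* receives $MB$ independent sources and $B$ independent targets and returns an $M$-to-one assignment $\pi$, possibly at random. Its coupling $\gamma_B$ is the law of $(Z_I,Y_{\pi(I)})$ for a uniform index $I$, averaged over the banks.

A rule is *efficient* if, for every $b$, a randomized circuit of size $\operatorname{poly}(d,B,M,1/\eta,b)$ reproduces it from leading binary digits. This means that the circuit returns an $M$-to-one assignment giving each source the same target point as the rule, except with probability $2^{-b}$.

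Minibatch OT is efficient. Given the targets, two assignments that differ in some target point have a cost difference that is Gaussian with standard deviation at least $2\eta$. A union bound over at most $B^{2MB}$ pairs shows that polynomially many digits suffice. ReCouple and ReCouple+ with polynomially many projections are efficient for the same reason. For those methods, our $B$ is the size of the whole target bank.

## 3 The Price of Optimality

### 3.1 An exponential separation

**Theorem 1 (Near-optimal couplings need exponential size).** Under Assumption 1, there are constants $c,C>0$ with the following property. For every large $n$ there is an $\eta$-quantized target $\mu$ in dimension $d=\Theta(n)$, with $\eta\ge c$ and $d/4\le\mathcal C^\star\le d$, such that:

1. *Pretraining is realizable.* For all $\varepsilon\in(0,1)$, $\operatorname{size}(\nu\otimes\mu,\varepsilon)\le(d/\varepsilon)^C$.
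2. *A straight flow is realizable.* We have $\mathcal A(\gamma_{\rm KR})=0$ and $\operatorname{size}(\gamma_{\rm KR},\varepsilon)\le(d/\varepsilon)^C$. A network of this size also computes the Knothe–Rosenblatt map with mean squared error $\varepsilon$.
3. *No near-optimal coupling is realizable.* If $\gamma\in\Pi(\nu,\mu)$ has $\mathcal C(\gamma)\le(1+c)\mathcal C^\star$, then every network $v$ of size at most $2^{cd}$ satisfies
$$\mathcal E(v;\gamma)\ge cd,\qquad \mathcal L_t(v;\gamma)\ge cd\quad\text{for all }t\in[0,c].$$
4. *No small generator is near-optimal.* No network $T:\mathbb R^d\to\mathbb R^d$ of size at most $2^{cd}$ satisfies both
$$W_2^2(T_\#\nu,\mu)\le cd,\qquad \mathbb E\|T(Z)-Z\|^2\le(1+c)\mathcal C^\star .$$

An unrolled Euler sampler is a network. Part 4 therefore covers any subexponential number of evaluations of a network of subexponential size.

**Why spatial regularity does not explain the gap.** Take two pairs in the support of the OT plan, and let $a=z-z'$ and $b=y-y'$. Monotonicity gives $\langle a,b\rangle\ge0$, so
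$$\|b-a\|^2\le\|a\|^2+\|b\|^2\le\frac{\|(1-t)a+tb\|^2}{\min\{t,1-t\}^2}.$$
Thus the OT velocity at time $t=c\le1/2$ is $1/c$-Lipschitz. By part 3 it still needs exponential size.

**What happens to one-step samples.** Suppose a polynomial-size $v$ is fitted to OT pairs well enough that rescaling it cannot lower $\mathcal L_0$. Then $\mathbb E\|v_0(Z)\|^2=\mathcal C^\star-\mathcal L_0\le\mathcal C^\star$. By part 4, the law of $Z+v_0(Z)$ has squared Wasserstein error above $cd$. Sorted pairs allow error $\varepsilon$ by part 2.

The same construction gives two variants that do not use Assumption 1.

**Corollary 1.**

(a) Suppose there are one-way permutations secure against polynomial-size circuits. Then Theorem 1 holds with $2^{cd}$ replaced by any fixed polynomial in $d$, and every other occurrence of $c$ replaced by $d^{-C}$.

(b) Unconditionally, build the target of Section 3.3 with a small constant $\delta$ from a uniformly random permutation $h$, given as an oracle. Its independent-coupling posteriors can be sampled to average error $\varepsilon$ with $\operatorname{poly}(1/\varepsilon)$ queries, and its Knothe–Rosenblatt map needs one query. For some $c>0$, any fixed deterministic procedure $T$ making $2^{cd}$ queries satisfies both inequalities of part 4 with probability at most $2^{-cd}$ over $h$.

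### 3.2 How much OT can a network afford?

**Theorem 2 (The overhead is polynomial in the bank size).**

(a) For every efficient rule there is $C$ such that, for every $\eta$-quantized target and every $\varepsilon\in(0,1)$,
$$\operatorname{size}(\gamma_B,\varepsilon)\le\big(K\cdot\operatorname{size}(\nu\otimes\mu,K^{-C})\big)^C,\qquad K=\max\{2,d,B,M,1/\eta,1/\varepsilon\}.$$

(b) Under Assumption 1 there are $c,C>0$ such that, whenever $C\le B\le2^d$, some $\eta$-quantized target in $\mathbb R^d$ with $\eta\ge c$ has
$$\operatorname{size}(\nu\otimes\mu,\varepsilon)\le(d/\varepsilon)^C\ \text{ for all }\varepsilon\in(0,1),\qquad \operatorname{size}(\gamma_B,1)\ge B^c,$$
where $\gamma_B$ is the minibatch OT coupling.

Thus, if the pretrained field has networks of size polynomial in $d/\varepsilon$, so does the field from polynomial-size banks. Under Assumption 1, no such guarantee holds for superpolynomial banks.

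### 3.3 The targets

Let $h$ be a Boolean function with $k_1\ge2$ input bits and $k_0\le k_1$ output bits. Put $\ell=\lceil\log_2k_1\rceil$. Append unused input bits until the input length $k$ is a multiple of $\ell$. Set $m=4k$ and $d=2m$.

**A code with short blocks.** Write $|\cdot|$ for Hamming weight. For a uniform matrix $G_\ell\in\mathbb F_2^{\ell\times4\ell}$,
$$\mathbb E\sum_{u\ne0}3^{-|G_\ell^\top u|}=(2^\ell-1)(2/3)^{4\ell}\le2^{-\ell}.$$
Fix a matrix for which the sum is at most $2^{-\ell}$. It has full row rank, since every term is less than one. Let $G\in\mathbb F_2^{k\times m}$ be block diagonal with $k/\ell\le2^\ell$ copies of it. Then
$$\sum_{u\in\mathbb F_2^k}3^{-|G^\top u|}\le(1+2^{-\ell})^{k/\ell}\le e. \tag{2}$$
Let $G_0$ consist of the first $k_0$ rows of $G$.

**Two interlaced grids.** Let $1/\delta\ge5$ be an integer and put $\eta=\delta/12$. For $b\in\{0,1\}$, let $Q_b$ round to the nearest point of
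$$\Gamma_b=\delta(b+2\mathbb Z)\cap[-\delta^{-1}-\delta,\ \delta^{-1}+\delta].$$
We have $|Q_b(z)-z|\le\delta+(|z|-\delta^{-1})_+\le\delta(1+z^2/4)$. Hence, for a standard normal $N$,
$$\mathbb E(Q_b(N)-N)^2\le2\delta^2. \tag{3}$$

**The target $\mu_{h,\delta}$** is the law of $Y=(Y',Y'')\in\mathbb R^m\times\mathbb R^m$ generated as follows.

1. Draw a uniform seed $U\in\mathbb F_2^k$.
2. Set $Y_i'=Q_{(G^\top U)_i}(N_i)$, with independent standard normals $N_i$.
3. Draw $S$ uniformly from $\{S\in\mathbb F_2^m:G_0S=h(U)\}$, and set $Y_i''=\eta(-1)^{S_i}$.

This target is $\eta$-quantized, and $\mathbb E\|Y\|^2\le d$ by (3). From a point $y$ in its support one reads $S(y)$ off the signs of $y''$. One reads $U(y)$ off the parities of $y'/\delta$ by linear algebra.

**Why OT and denoising differ.** Changing the seed costs $O(\delta^2)$ per coordinate, whereas aligning the signs of $Y''$ with the noise gains order $\delta$. A near-optimal coupling therefore settles the signs first and must then find a compatible seed, which means inverting $h$. A denoiser meets the two halves in the opposite order. The seed becomes legible before the signs reveal much about it, so the denoiser only evaluates $h$ forward. Inequality (2) controls both the legibility of the seed and the secrecy of the signs.

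## 4 Conclusion

Under Assumption 1, realizability of a pretrained flow does not extend to the OT flow or to any coupling of nearly optimal cost. This can happen even when another exactly straight flow is cheap. Coarse-graining limits the worst-case overhead to a power of the bank size, which gives a precise form to the resolution-matching view of [6].

The hard targets are constructed and the constant $c$ is very small, so we make no claim about natural images. Theorem 2 concerns couplings averaged over fresh banks and does not address memorization of one persistent bank.

# Appendix

## A Related Work

**OT couplings and realization.** The tension between optimality and learnability was observed in [5, 6]. The averaged minibatch coupling is studied in [9]. Dogariu and Bruna [10] prove approximation lower bounds for two-layer score networks. Our lower bounds are conditional, concern the OT field, and allow arbitrary depth.

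**Hardness of OT.** Semi-discrete OT is #P-hard at exponentially fine precision [11]. Estimating OT maps from samples can be as hard as lattice problems [12], where the difficulty lies in learning the distribution. In Theorem 1 the target is known, the relative error is constant, and other transports to the same target are easy.

**Borrowed ideas.** The closest construction is that of S. Gupta et al. [13]. They use one-way functions to show that sampling given linear measurements can be hard although scores are easy. We take from them the use of interlaced discretized Gaussians and the split into two noise regimes. They store the output of the function in the grids. We store the seed there, so that the transport cost forces the inversion, and we use a code and its dual to keep all amplitudes constant.

Hiding a message in a random coset is due to Wyner [14]. Lemma 2 adapts the hashing argument of [15]. Step 1 in the proof of Theorem 2 is the standard localization sampler and its Girsanov analysis [17, 18].

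## B Theoretical Results and Proofs

### B.1 Circuits, samplers and networks

We use two standard simulations.

**(N1)** On inputs bounded by $b\ge1$, a network of size $P$ is $b\,2^{O(P\log P)}$-Lipschitz in its inputs and weights. A circuit of size $\operatorname{poly}(P,b)$ therefore evaluates it to accuracy $2^{-b}$ from leading digits.

**(N2)** ReLU units compute Boolean gates exactly, and steep ramps extract binary digits. So a circuit of size $P$ acting on leading digits is reproduced by a network of size $\operatorname{poly}(P,b)$, unless an input is out of range or within $2^{-b}$ of a digit boundary.

Let $t$ be uniform on $[0,1]$. A *$\zeta$-sampler* for $\gamma$ is a randomized circuit that reads leading digits of $(t,X_t)$ and returns $\widehat Y$, such that $(t,X_t,\widehat Y)$ is within total variation (TV) distance $\zeta$ of $(t,X_t,Y)$.

**Lemma 1 (Samplers give networks).** There is an absolute constant $C_0$ with the following property. Let $\mu$ be $\eta$-quantized and $K\ge\max\{2,d,1/\eta,1/\varepsilon\}$. If $\gamma\in\Pi(\nu,\mu)$ has a $K^{-C_0}$-sampler of size $P$, then $\operatorname{size}(\gamma,\varepsilon)\le\operatorname{poly}(P,K)$.

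*Proof.* Clip each coordinate of $(\widehat Y-x)/(1-t)$ to $[-K^3,K^3]$, and average over $L$ independent runs. With an exact sampler, each term has the conditional law of the clipped $Y-Z$. Clipping changes $Y-Z$ by at most $\varepsilon/48$ in mean square. A $\zeta$-sampler adds mean squared bias at most $4dK^6\zeta$, and the average has variance at most $dK^6/L$. Take $1/\zeta$ and $L$ to be large powers of $K$, and fix the random bits at values no worse than average.

Now apply (N2) and clip the output. Each coordinate of $X_t$ has density at most $3/(\eta^2(1-t))$ and has Gaussian tails. Discard the times $t>1-\zeta$. The remaining exceptional inputs then have probability at most $\zeta$ at polynomial precision. Together these cases add $O(dK^6\zeta)$ to the error. ∎

### B.2 The independent and sorted couplings

**Proposition 1.** Suppose $h$ has a circuit of size $P$, and let $\mu=\mu_{h,\delta}$. Then $\nu\otimes\mu$ and $\gamma_{\rm KR}$ have $\zeta$-samplers of size $\operatorname{poly}(P,k,1/\delta,1/\zeta)$. Moreover, $\mathcal A(\gamma_{\rm KR})=0$.

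*Proof.* Begin with the independent coupling. Put $s=t/(1-t)$ and
$$W=(W',W'')=X_t/(1-t)=Z+sY.$$
The two halves of $W$ are independent given $U$. Define
$$\varrho(u,w)=\frac{p(u\mid w',w'')}{p(u\mid w')}=\frac{p(w''\mid u)}{p(w''\mid w')}.$$
We first show that, for every $s\ge0$,
$$\mathbb E\sqrt{\varrho(U,W)}\le e. \tag{4}$$

**Step 1: For $s\ge6/\delta$, the first half reveals the seed.** Let $p_b$ be the density of $W_i'$ given $(G^\top U)_i=b$. Let $A$ be the set of points within $s\delta/2$ of $s\Gamma_0$. Both $p_0(A^c)$ and $p_1(A)$ are at most $e^{-s^2\delta^2/8}$. By Cauchy–Schwarz on $A$ and on $A^c$,
$$\int\sqrt{p_0p_1}\le2e^{-s^2\delta^2/16}\le1/3.$$
Also,
$$\varrho(u,w)\le \frac1{p(u\mid w')}=\sum_{\tilde u}\frac{p(w'\mid\tilde u)}{p(w'\mid u)}.$$
The square root is subadditive, and the coordinates of $W'$ are independent given $U$. Hence (2) gives
$$\mathbb E[\sqrt\varrho\mid U=u]\le\sum_{\tilde u}3^{-|G^\top(u+\tilde u)|}\le e.$$

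**Step 2: For $s\le6/\delta$, the second half hides the seed.** Put $a=s\eta\le1/2$. Let $q$ be the density that $W''$ would have if $S$ were uniform on $\mathbb F_2^m$. Then
$$\frac{p(w''\mid u)}{q(w'')}=\mathbb E\Big[\prod_{i=1}^m\big(1+(-1)^{S_i}\tanh(aw_i'')\big)\,\Big|\,U=u\Big]=\sum_{b\in\operatorname{row}(G_0)}\pm\prod_{i:b_i=1}\tanh(aw_i'').$$
Here we used that $(-1)^{b\cdot S}$ is constant on a coset of $\ker G_0$ when $b$ lies in the row space of $G_0$, and has mean zero otherwise.

Under $q$, the variables $\tanh(aw_i'')$ are independent and centered, with variance at most $a^2(1+a^2)\le1/3$. Orthogonality and (2) give $\int p(w''\mid u)^2/q(w'')\,dw''\le e$. By Cauchy–Schwarz,
$$\big(\mathbb E\sqrt\varrho\big)^2\le\mathbb E\frac{p(W''\mid U)}{q(W'')}\cdot\mathbb E\frac{q(W'')}{p(W''\mid W')}\le e\cdot1.$$
This proves (4).

**Step 3: Importance resampling.** Given $w$, draw $L$ seeds independently from $p(\cdot\mid w')$. Select one with probability proportional to $p(w''\mid u)$, equivalently to $\varrho(u,w)$. Since $\varrho$ has mean one under the proposal, Jensen's inequality shows that the output equals $u$ with probability at least
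$$p(u\mid w)\,\frac{L}{\varrho(u,w)+L-1}.$$
By (4), the average TV error is at most $\mathbb E\min\{1,\varrho/L\}\le e/\sqrt L$. Finally, draw $Y$ from its conditional law given $(u,w)$.

The proposal, the weight and this last conditional law all factor over the blocks of $G$. Each block has at most $2^{4\ell}\le(2k)^4$ bit patterns, and each grid has $O(\delta^{-2})$ points. All three are therefore computed by enumeration, with one evaluation of $h$ per seed.

Outside an event of probability $\zeta/4$, both $s$ and $\|w\|$ are polynomially bounded. On that range the logarithms of all nonzero weights are polynomially bounded and polynomially Lipschitz in $(s,w)$. Polynomial precision therefore suffices.

**Step 4: Sorting.** The law of $Y_i$ given $Y_{<i}$ is computed by the same enumeration. In the first half, each block is a mixture of $2^\ell$ product laws. In the second half, $U$ is already known and $S$ is uniform on a known affine subspace.

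For each atom $a$ of this conditional law, let $\theta$ be the Gaussian quantile such that $Y_i\le a$ exactly when $Z_i\le\theta$. For $t<1$,
$$Y_i\le a\iff X_{t,i}\le(1-t)\theta+ta.$$
So $Y$ is recovered from $X_t$ coordinate by coordinate, and $\mathcal A(\gamma_{\rm KR})=0$. Each comparison has margin at least $(1-t)|Z_i-\theta|$, and $Z_i$ is independent of $Y_{<i}$. Polynomial precision again suffices. At $t=0$, this circuit computes the Knothe–Rosenblatt map. ∎

### B.3 Near-optimal couplings invert $h$

**Proposition 2.** Let $\mu=\mu_{h,\delta}$, and suppose $h(U)$ is within TV distance $\delta$ of uniform. Then $d/4\le\mathcal C^\star\le d$.

Suppose further that $\gamma\in\Pi(\nu,\mu)$, $s\in[0,\sqrt\delta]$ and a measurable $F:\mathbb R^d\to\mathbb R^d$ satisfy
$$\mathcal C(\gamma)\le\mathcal C^\star+\delta^2m,\qquad \mathbb E_\gamma\|F(Z+sY)-Y\|^2\le\sqrt\delta\,\eta^2m .$$
Let $\mathcal G\subset\mathbb F_2^k$ have uniform measure at least $\alpha>0$, and put $r=\lfloor30\sqrt\delta\,m/\alpha\rfloor$. Given a uniform $\chi\in\mathbb F_2^{k_0}$, the algorithm in Step 3 below calls $F$ once and finds an element of $\mathcal G\cap h^{-1}(\chi)$ with probability at least
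$$\frac\alpha2\,e^{-r-1}\binom{2d+r}{r}^{-2}. \tag{5}$$

The algorithm never samples from $\gamma$, which may itself be intractable.

*Proof.* **Step 1: Near-optimality aligns the signs.** Let $D=\{i:Z_i''Y_i''<0\}$, and put $\mathcal C_0=m\,\mathbb E(|N|-\eta)^2\in[m/2,m]$. Every coupling satisfies
$$\mathcal C(\gamma)=\mathcal C_0+\mathbb E\|Z'-Y'\|^2+4\eta\,\mathbb E\sum_{i\in D}|Z_i''|. \tag{6}$$

We construct a competitor. Since $G_0$ has full row rank, $S$ is within TV distance $\delta$ of uniform. Couple the signs of $Z''$ with $(-1)^S$ so that they all agree with probability at least $1-\delta$, and draw the magnitudes independently. Draw $U$ from its law given $S$. Take $Z'$ independent of these variables and set $Y_i'=Q_{(G^\top U)_i}(Z_i')$. This is a coupling of $\nu$ and $\mu$, so (3) and (6) give
$$\mathcal C_0\le\mathcal C^\star\le\mathcal C_0+2\delta^2m+4\eta\delta m\le\mathcal C_0+3\delta^2m.$$
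The bounds on $\mathcal C^\star$ follow.

For the given $\gamma$, (6) now yields $\mathbb E\sum_{i\in D}|Z_i''|\le\delta^2m/\eta=12\delta m$. Separating the indices with $|Z_i''|\le4\sqrt\delta$, we obtain
$$\mathbb E|D|\le m\,\mathbb P(|N|\le4\sqrt\delta)+3\sqrt\delta\,m\le7\sqrt\delta\,m. \tag{7}$$

**Step 2: Passing to a Gaussian input.** Put $W=Z+sY$, and let $\hat y(w)$ be $F(w)$ rounded to $\eta\mathbb Z^d$. Call a pair $(w,y)$ *good* if $y\in\operatorname{supp}\mu$, $U(y)\in\mathcal G$, and the following hold:

- (a) the signs of $w''$ and $y''$ differ in at most $r$ places;
- (b) $\|y-\hat y(w)\|_1\le r\eta$;
- (c) $\varphi(w-sy)\le e^{r+1}\varphi(w)$.

We bound the probability that $(W,Y)$ violates each condition. Adding $sY''$ to $Z''$ creates no new sign disagreement, so (7) controls (a). For (b), the vector $(Y-\hat y(W))/\eta$ has integer entries, so
$$\mathbb E\frac{\|Y-\hat y(W)\|_1}\eta\le\mathbb E\frac{\|Y-\hat y(W)\|^2}{\eta^2}\le\frac4{\eta^2}\mathbb E\|F(W)-Y\|^2\le4\sqrt\delta\,m.$$
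For (c), the logarithm of $\varphi(Z)/\varphi(W)$ is $s\langle Z,Y\rangle+s^2\|Y\|^2/2$. Its absolute value has mean at most $2sd\le4\sqrt\delta\,m$.

By Markov's inequality, $(W,Y)$ is good with probability at least
$$\alpha-\frac{15\sqrt\delta\,m}{r+1}\ge\frac\alpha2.$$
Since $Z\sim\nu$, we have $\mathbb P(Y=y,\,Z\in dz)\le\varphi(z)\,dz$ for every $y$. Using (c),
$$\frac\alpha2\le\sum_y\int\mathbf 1\{(w,y)\text{ good}\}\,\varphi(w-sy)\,dw\le e^{r+1}\int\#\{y:(w,y)\text{ good}\}\,d\nu(w). \tag{8}$$

**Step 3: The inverter.** On input $\chi$:

1. Draw $\tilde S$ uniformly subject to $G_0\tilde S=\chi$.
2. Draw $b$ uniformly from $\{b\in\mathbb F_2^m:|b|\le r\}$.
3. Draw $w\sim\nu$, conditioned on $\operatorname{sign}(w'')=(-1)^{\tilde S+b}$.
4. Draw $g$ uniformly from $\{g\in\mathbb Z^d:\|g\|_1\le r\}$.
5. Output the seed encoded in the first half of $\hat y(w)+\eta g$, if there is one.

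For uniform $\chi$, the word $\tilde S$ is uniform. Hence $w,b,g$ are independent and $w\sim\nu$. Each of $b$ and $g$ ranges over at most $\binom{2d+r}r$ values, as one sees by splitting a vector into its positive and negative parts.

For each good $(w,y)$, exactly one pair $(b,g)$ gives $\tilde S=S(y)$ and $\hat y(w)+\eta g=y$. For that pair the output is $U(y)\in\mathcal G$, and
$$h(U(y))=G_0S(y)=\chi.$$
Distinct $y$ give distinct $g$. Thus (8) implies (5). ∎

### B.4 A hard function with nearly uniform output

**Lemma 2.** Suppose Assumption 1 holds, and let $1/\theta$ be a positive integer. There is $\alpha_*>0$ such that, for every large $n$, there exist

- a number $\alpha\ge\alpha_*$ with $1/\alpha$ an integer,
- a function $h$ on $2n$ bits, with at most $2n$ output bits and a polynomial-size circuit,
- a set $\mathcal G$ of inputs with measure at least $\alpha$,

with the following properties.

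1. The output $h(U)$ is within TV distance $\theta\alpha^2$ of uniform.
2. Given a uniform $\chi$, no circuit of size $2^{\kappa n/2}$ finds an element of $\mathcal G\cap h^{-1}(\chi)$ with probability above $2^{-\kappa n/2}$.

*Proof.* Write $f=f_n$ and $\iota(x)=-\log_2\mathbb P(f(X)=f(x))\in[0,n]$. Put $\lambda=\lfloor\kappa n/4\rfloor$ and $J=\lceil5/\kappa\rceil$, so that $J\lambda>n$. Define $\alpha_J=1$ and $\alpha_i=\theta\alpha_{i+1}^2/2$ for $0\le i<J$. Set $\alpha_*=\alpha_0$.

Let $i\ge0$ be least such that $\mathbb P(\iota(X)<(i+1)\lambda)\ge\alpha_{i+1}$. Then $\mathbb P(\iota(X)<i\lambda)<\alpha_i\le1/2$, and in particular $i\lambda\le n$. Set $\alpha=\alpha_{i+1}$ and $j=\max\{i-1,0\}\lambda$.

Let $H_a(y)$ be the first $j$ bits of the product $ay$ in $\mathbb F_{2^n}$. This is a universal hash family. Define
$$h(x,a)=(a,H_a(f(x))),\qquad\mathcal G=\{(x,a):\iota(x)<(i+1)\lambda\}.$$

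The leftover hash lemma [16] states that if $R$ has no atom heavier than $2^{-b}$, then $(a,H_a(R))$ is within $\frac12 2^{(j-b)/2}$ of uniform, for an independent uniform $a$. For $i\ge1$, apply it conditionally on $\iota(X)\ge i\lambda$, with $b=i\lambda-1$. The TV distance in property 1 is then at most $\alpha_i+2^{-\lambda/2}\le\theta\alpha^2$ for large $n$. For $i=0$ it is zero.

Suppose a circuit as in property 2 succeeds with probability $\beta$. We may fix its random bits. To invert $y=f(X)$, draw $a$ and run the circuit on $(a,H_a(y))$.

For fixed $a$, each challenge on which the circuit succeeds yields a distinct value $y=f(x)$ that this procedure inverts. Each such $y$ has probability at least $2^{-(i+1)\lambda}\ge2^{-j-2\lambda}$. On average over $a$ there are $\beta2^j$ such challenges. We therefore invert $f$ with probability at least $\beta2^{-2\lambda}$. Assumption 1 gives $\beta\le2^{2\lambda-\kappa n}\le2^{-\kappa n/2}$. ∎

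### B.5 Proof of Theorem 1 and its corollary

**Step 1: Parameters.** Take $h,\mathcal G,\alpha$ from Lemma 2, and let $\mu=\mu_{h,\delta}$ with $\delta=\theta\alpha^2$. Then $16n\le d\le32n$, and $r\le30\sqrt\theta\,m$ in Proposition 2. Since $\binom{2d+r}r\le(e(2d+r)/r)^r$, we can fix $\theta\le1/5$, depending only on $\kappa$, so that (5) is at least $2^{-\kappa n/4}$ for large $n$. Note that $\delta\ge\theta\alpha_*^2$ is bounded below.

Parts 1 and 2 follow from Proposition 1, Lemma 1 and (N2).

**Step 2: No small network predicts $Y$.** Let $\mathcal C(\gamma)\le\mathcal C^\star+\delta^2m$ and $0\le s\le\sqrt\delta$. We claim that, for a small constant $c_1>0$, every network $F$ of size $P\le2^{c_1d}$ has
$$\mathbb E\|F(Z+sY)-Y\|^2>\tfrac12\sqrt\delta\,\eta^2m. \tag{9}$$

Suppose not. By (N1) and Gaussian tails, a circuit of size $\operatorname{poly}(P,1/\delta)$ approximates $F(Z+sY)$ to within $2^{-d}$ in $L^2$. Apply Proposition 2 to the function computed by this circuit.

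The inverter then needs only leading digits of $w$. These digits, and its other random choices, can be sampled to TV error $2^{-d}$ at polynomial cost. We obtain a circuit of size $\operatorname{poly}(P,1/\delta)$ that succeeds with probability at least $2^{-\kappa n/4}-2^{-d}$. For small $c_1$ this contradicts Lemma 2.

**Step 3: Velocities.** Take $c\le\min\{c_1/2,\ \delta^4/2500\}$, uniformly in $n$. Then $\mathcal C(\gamma)\le(1+c)\mathcal C^\star$ implies an excess cost of at most $cd\le\delta^2m$.

For $t\le\sqrt\delta/2$ we have $s=t/(1-t)\le\sqrt\delta$. Define
$$F(w)=(1-t)\big(w+v_t((1-t)w)\big).$$
Then
$$F(Z+sY)-Y=(1-t)\big(v_t(X_t)-(Y-Z)\big).$$
So (9) gives $\mathcal L_t>\frac12\sqrt\delta\,\eta^2m\ge cd$. Integrating over $t\in[0,\sqrt\delta/2]$ and using (1),
$$\mathcal E(v;\gamma)\ge\tfrac14\delta\eta^2m-cd\ge cd.$$
This proves part 3.

**Step 4: Maps.** Suppose $T$ satisfies both inequalities of part 4. By gluing, there is $Y\sim\mu$, defined jointly with $Z$, such that $\mathbb E\|T(Z)-Y\|^2\le cd$. The coupling $(Z,Y)$ has cost at most
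$$\big(\sqrt{(1+c)\mathcal C^\star}+\sqrt{cd}\big)^2\le\mathcal C^\star+5\sqrt c\,d\le\mathcal C^\star+\delta^2m.$$
This contradicts (9) with $s=0$ and $F=T$. ∎

*Proof of Corollary 1.* For a permutation $h$ on $n$ bits, the output is uniform. Take $\mathcal G=\mathbb F_2^k$ and $\alpha=1$.

For (a), take $\delta=(31m)^{-2}$. Then $r=0$ and (5) equals $1/(2e)$. Step 2 shows that a polynomial-size network violating (9) would invert $h$ with constant probability. Proposition 1 and Steps 3–4 apply as before, with $\delta^4/2500$ now inverse polynomial in $d$.

For (b), the query counts come from the proof of Proposition 1. Choose a constant $\delta$ for which (5) is at least $2^{-n/4}$, and take $c\le\delta^4/2500$. Whenever $T$ satisfies both inequalities, Step 4 and Proposition 2 show that the inverter succeeds with probability at least $2^{-n/4}$. The inverter accesses $h$ only through $T$. An algorithm with $Q$ queries inverts a random permutation with probability at most $(Q+1)2^{-n}$. So the fraction of such $h$ is at most $(Q+1)2^{-3n/4}$, which gives the claim for small $c$. ∎

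### B.6 Proof of Theorem 2

**Step 1: The pretrained velocity gives a posterior sampler.** Let $v$ be a network with $\mathcal E(v;\nu\otimes\mu)=\mathcal E$. Let $\xi_\tau=\tau Y+\mathsf B_\tau$, where $\mathsf B$ is an independent Brownian motion. For $\tau=s^2$ and $s=t/(1-t)$, the pair $(Y,\xi_\tau)$ has the law of $(Y,sX_t/(1-t))$ under $\nu\otimes\mu$.

The process $m_\tau=\mathbb E[Y\mid\xi_\tau]$ is a martingale in the filtration of $\xi$. Moreover, $d\xi_\tau=m_\tau\,d\tau+d\tilde{\mathsf B}_\tau$ for a Brownian motion $\tilde{\mathsf B}$. Let $\hat m_\tau$ be the estimate $x+(1-t)v_t(x)$, clipped to $[-1/\eta,1/\eta]^d$. Since $ds=dt/(1-t)^2$, for every $H>0$,
$$\int_0^H\mathbb E\|\hat m_\tau-m_\tau\|^2d\tau\le2\sqrt H\,\mathcal E. \tag{10}$$

Fix a small $\zeta>0$ and discard $t\notin[\zeta,1-\zeta]$. Put $H=16d/(\eta\zeta)^2$ and $\Delta=(\eta\zeta)^2/d$. Starting from the observed $\xi_{s^2}$, take one driftless step whose length is uniform in $[0,\Delta]$. Then take Euler–Maruyama steps of length $\Delta$ with drift $\hat m$, until $\tau\ge H$. Output $\xi_\tau/\tau$, rounded to $\eta\mathbb Z^d$.

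On a step $[\tau_j,\tau_{j+1}]$, the martingale property gives
$$\mathbb E\|m_\tau-\hat m_{\tau_j}\|^2\le\mathbb E\|m_{\tau_{j+1}}\|^2-\mathbb E\|m_{\tau_j}\|^2+\mathbb E\|m_{\tau_j}-\hat m_{\tau_j}\|^2 .$$
The first difference telescopes, and $\|m_\tau\|^2\le d/\eta^2$. Both drifts are bounded, so Girsanov's theorem applies. Averaging over the length of the first step and using (10), the relative entropy of the true path with respect to the simulated path is at most
$$\Delta d/\eta^2+\sqrt{H+1}\,\mathcal E.$$

For the true path, $\|\xi_\tau/\tau-Y\|_\infty<\eta/4$ at the final time, except with probability $\zeta^2$. If $\mathcal E\le\zeta^2/\sqrt{H+1}$, Pinsker's inequality therefore gives an $O(\zeta)$-sampler for $\nu\otimes\mu$.

By (N1), rounding errors grow by at most an exponential of a polynomial, and the final rounding has margin $\eta/4$. The sampler thus has size polynomial in $d$, $1/\eta$, $1/\zeta$ and the size of $v$.

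**Step 2: Bank matching is rejection sampling.** Replace the rule by its circuit. This changes $\gamma_B$ by an exponentially small amount in TV.

Let $I$ and $J$ be independent uniform source and target indices. Then $(Z_I,Y_J)\sim\nu\otimes\mu$. The event $\{\pi(I)=J\}$ has probability $1/B$, and conditioning $(Z_I,Y_J)$ on it gives $\gamma_B$.

Given $(t,x)$, perform up to $L$ independent trials of the following kind:

1. Draw $y$ from the posterior under $\nu\otimes\mu$, and put $z=(x-ty)/(1-t)$.
2. Insert $z$ and $y$ at uniform positions $I,J$ in otherwise fresh banks.
3. Run the rule, and accept $y$ if $\pi(I)=J$.

A fresh target is obtained by running the sampler of Step 1 from $\xi_0=0$ at $\tau=0$. The same error bound applies. In that run, first steps shorter than $\zeta\Delta$ may be discarded at a cost of $\zeta$, which keeps the required precision polynomial.

With exact samplers, the first accepted $y$ has the posterior law under $\gamma_B$. Let $a(t,x)$ be the acceptance probability of one trial. The law of $(t,X_t)$ under $\gamma_B$ has density $Ba\le B$ with respect to its law under $\nu\otimes\mu$. So all trials fail with probability
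$$B\,\mathbb E_{\nu\otimes\mu}[a(1-a)^L]\le B/L.$$

With the samplers of Step 1, one trial has TV error $O(B\zeta)$ on average under $\nu\otimes\mu$. The total error under $\gamma_B$ is therefore $O(B/L+B^2L\zeta)$. Choose $L$, and then $1/\zeta$, to be large powers of $K$. The requirement on $\mathcal E$ becomes $\mathcal E\le K^{-C}$, and Lemma 1 proves (a).

**Step 3: Large banks are near-optimal.** Let $\mu_n$ be the target of Theorem 1, with dimension $d_n$, constant $c$ and OT map $T^\star$. It has at most $N_n=(3/\eta^2)^{d_n}=2^{O(n)}$ atoms. Given a large $B\le2^d$, choose $n=\Theta(\log B)$ such that $N_n^2\le B$. Then $d_n\le d$.

Within a batch, match as many sources $Z_i$ as possible to targets equal to $T^\star(Z_i)$, and match the rest arbitrarily. The leftover fraction is the TV distance between two independent empirical measures of $\mu_n$. Its mean is at most
$$\tfrac12\sum_y\sqrt{2\mu_n(y)/B}\le\sqrt{N_n/B}\le B^{-1/4}.$$
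Minibatch OT costs no more than this matching. By Cauchy–Schwarz,
$$\mathcal C(\gamma_B)\le\mathcal C^\star+O(d_nB^{-1/8}).$$
For large $B$, Theorem 1 therefore gives $\operatorname{size}(\gamma_B,3)>2^{cd_n}=B^{\Omega(1)}$.

**Step 4: Padding.** Append $d-d_n$ zero coordinates to $\mu_n$. The posterior sampler of Proposition 1 is unchanged, so Lemma 1 still gives the upper bound in (b). The additional source coordinates do not affect the optimal assignment, and they are independent of the other coordinates of the pair.

Suppose a network of size $P\ge d$ has realization error at most $1$ for the padded coupling. By Markov's inequality, we can fix the additional source coordinates at a point $z_0$ with $\|z_0\|^2\le3d$ so that the error in the first $d_n$ outputs is at most $3$. Feed $(1-t)z_0$ to the additional inputs. The result is a network of size $\operatorname{poly}(P)$ for the unpadded coupling. Step 3 gives $P\ge B^{\Omega(1)}$, which proves (b). ∎
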